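# Does Network Size Matter in Interdependent Defense Games? A Linear-Time Approximation Scheme for a Single Attack, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the work needed to find an approximate equilibrium of an *interdependent defense (IDD) game* is governed by the size of the network or by the accuracy. We answer this for games with a single attack and one-hop transfers. Measure each site's error relative to its own loss, and the attacker's relative to the largest expected damage of an attack. Then on *every* graph with $n$ sites and $m$ edges, an $\epsilon$-approximate mixed-strategy Nash equilibrium (MSNE) can be computed with $2^{O(\epsilon^{-1}\log\epsilon^{-1})}(n+m)$ arithmetic operations. The exponent is optimal up to the logarithm, unless End-of-Line instances of size $s$ can be solved in time $2^{o(s)}$. The lower bound, and with it PPAD-completeness, holds on three-layer acyclic graphs with arbitrarily weak transfers, as soon as investment blocks any fixed positive fraction of transfers.

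If payoffs are instead rescaled to $[0,1]$, the same conclusions hold provided that the success probabilities of direct attacks are bounded below or the outdegrees are bounded. Without this proviso size does matter: for a small constant error, quasi-polynomial time suffices, and it is necessary under the exponential time hypothesis for PPAD.

## 1 INTRODUCTION

An adversary who can strike once may worry thousands of organizations, although the strike will reach few of them. The IDD games of Chan, Ceyko and Ortiz [2012] model this situation by adding a strategic attacker to the interdependent security (IDS) games of Kunreuther and Heal [2003]. Each site decides whether to pay for protection. An attack on an unprotected site may pass to a neighbor $i$, and it gets through $i$'s protection with probability $\alpha_i$.

Chan et al. solve the single-attack game by sorting when every $\alpha_i=1$. For small $\alpha_i$ they run a learning heuristic on an Internet graph with about 27,000 nodes, and fit the number of iterations by a small power of $1/\epsilon$. The graph is the same in all their experiments, which leaves a question. *Is the difficulty of an IDD game a matter of how large the network is, or only of how accurate the equilibrium must be?*

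**Related Work.** Chan and Ortiz [2015], and the journal version of the model [Chan et al., 2017], give a fully polynomial-time approximation scheme (FPTAS) for directed trees with a single source. They also show that it is intractable to decide whether a given attacker strategy extends to an equilibrium. For general graphs they use heuristics. Lou et al. [2015] approximate equilibria of a related multi-defender model using integer programming. To our knowledge, single-attack IDD games on general graphs had neither an approximation scheme nor a hardness result for finding *one* equilibrium.

In other games size matters even at constant error. Bounded-degree graphical games are PPAD-complete [Rubinstein, 2018], as are threshold games and directed public goods games [Papadimitriou and Peng, 2023]. Bimatrix games take quasi-polynomial time [Lipton et al., 2003]. That is necessary [Rubinstein, 2016] under the *exponential time hypothesis (ETH) for PPAD*, which states that End-of-Line instances of size $s$ need time $2^{\widetilde\Omega(s)}$ [Babichenko et al., 2016].

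**Our Contribution.** All results concern a single attack and one-hop transfers. Section 2 defines the two ways of measuring error.

- With errors relative to losses, we give an approximation scheme for all graphs and all $\alpha_i$ that is *linear* in the size of the network (Theorem 1). It is an FPTAS when the cost-to-loss ratios are bounded below.
- We reduce End-of-Line instances of size $s$ to IDD games with $\epsilon=\Theta(1/s)$, for any fixed common value $\alpha_i=\alpha<1$ (Theorem 2). So the value $\alpha=1$ solved by Chan et al. is the only tractable one, unless PPAD $\subseteq$ FP.
- With payoffs rescaled to $[0,1]$, both results persist if direct success probabilities are bounded below or outdegrees are bounded. For unrestricted games in that scale, the complexity at small constant error is $n^{\log^{1-o(1)}n}$ under ETH for PPAD (Theorem 3).

The results are theoretical. The scheme is not practical at the accuracies used in the Internet experiments.

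## 2 IDD GAMES

Site $i\in[n]$ has an investment cost $C_i$, a loss $L_i$ and a parameter $\alpha_i\in[0,1]$. Attacking site $j$ costs the attacker $C_j^0$. If $j$ has invested, the attack fails. Otherwise it succeeds at $j$ with probability $p_j$ and is transferred to $i\ne j$ with probability $q_{ji}$, where $p_j+\sum_i q_{ji}\le1$. A transferred attack succeeds with probability $\alpha_i$ if $i$ has invested, and surely if not. The graph has an edge $(j,i)$ when $q_{ji}>0$.

Each site minimizes its investment cost plus its expected loss. The attacker maximizes the total expected loss minus the cost of attacking. Put
$$P_i=p_iL_i,\qquad W_{ji}=(1-\alpha_i)q_{ji}L_i,\qquad A_j=P_j+\sum_i\alpha_iq_{ji}L_i .$$

### 2.1 MODEL ASSUMPTIONS

We keep the first three assumptions of Chan et al. [2012] and drop the fourth, that $\alpha_i=1$.

**Assumption 1** *The attacker targets at most one site.*

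**Assumption 2** *$0<C_i<P_i$ for all $i$.*

**Assumption 3** *$0<C_i^0<A_i$ for all $i$.*

Let $x_i$ be the probability that $i$ invests, and let $u_i=1-x_i$. Let $y$ be the attacker's distribution on $\{0,1,\dots,n\}$, where $0$ means no attack. The attacker's payoffs are $G_0=0$ and
$$G_j(x)=u_jD_j(x)-C_j^0,\qquad D_j(x)=A_j+\sum_iW_{ji}u_i .$$
Investing lowers the expected cost of site $i$ by $E_i-C_i$, where its *exposure* is
$$E_i(x,y)=P_iy_i+R_i(x,y),\qquad R_i(x,y)=\sum_jW_{ji}u_jy_j .$$

### 2.2 APPROXIMATE MSNE

An additive error needs a unit. The attacker's unit is $N_0=\max_jD_j(\mathbf 0)$, the largest expected damage of an attack on the undefended network. The range of the attacker's utility lies between $N_0$ and $2N_0$. For sites we consider two units.

- The *loss scale* takes $N_i=L_i$.
- The *range scale* takes $N_i$ to be the range of $i$'s cost over pure profiles, so that $\max\{P_i,\max_jW_{ji}\}\le N_i\le2L_i$. Up to a factor of two in $\epsilon$, this is the usual rescaling of all payoffs to $[0,1]$.

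**Definition 1** *A profile $(x,y)$ is an $\epsilon$-MSNE if no site $i$ can gain more than $\epsilon N_i$ by deviating, and the attacker cannot gain more than $\epsilon N_0$. It is* well-supported *if every pure strategy in use is within the same margin of optimal.*

Define the *spread* of the game as
$$\kappa=\max\Big\{1,\ \max_j\Big(\frac{P_j}{N_j}+\sum_i\frac{W_{ji}}{N_i}\Big)\Big\}.$$
In the loss scale $\kappa=1$. In the range scale $\kappa\le1/\min_ip_i$, and $\kappa$ is also at most one plus the largest outdegree. The Internet games of Chan et al. have $p_i\ge0.6$, so there $\kappa\le5/3$.

The following facts are immediate from the formulas above.

**Proposition 1**

*(a) $G_j$ is nonincreasing in every $x_i$. Moreover $\sum_iW_{ji}\le N_0$ and*
$$|G_j(x)-G_j(x')|\le N_0|x_j-x_j'|+\sum_iW_{ji}|x_i-x_i'| .$$

*(b) $\sum_iE_i(x,y)/N_i\le\kappa$.*

*(c) $|E_i(x,y)-E_i(x',y')|\le\kappa N_i\big(\|y-y'\|_1+\sum_{j\ge1}y_j|x_j-x'_j|\big)$.*

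## 3 COMPUTING ε-MSNE IN LINEAR TIME

Fix $\epsilon\in(0,1/2]$ and put
$$\rho=\max\{\epsilon,\ \min_iC_i/N_i\},\qquad k=\lceil\kappa/\rho\rceil .$$
Call a site *cheap* if $C_i\le\epsilon N_i$, and *costly* otherwise. For a cheap site, investing is always within $\epsilon N_i$ of optimal. We therefore work in the set $X$ of profiles $x$ in which all cheap sites invest surely. A costly site is *active* in $x$ if $x_i>0$.

Costly sites have $C_i\ge\rho N_i$. By Proposition 1(b), for every $(x,y)$,
$$\text{at most }k\text{ costly sites have }E_i(x,y)\ge C_i. \tag{1}$$

Guessing these sites would cost a factor $n^k$. Instead we give the attacker a way to respond that inspects few sites, and we guess *what it sees*.

### 3.1 A LOCAL RESPONSE FOR THE ATTACKER

Let $H_0=\emptyset$ and $H_j=\{j\}\cup\{i: W_{ji}\ge\epsilon N_0/(4k)\}$, so that $|H_j|\le1+4k/\epsilon$. The following procedure keeps optimistic estimates and corrects only the current leader, as in the lazy evaluation of Minoux [1978].

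**Probe$(x)$**, for $x\in X$:

1. Let $z\in X$ have all costly coordinates equal to $0$.
2. Let $j\in\{0,\dots,n\}$ be the least maximizer of $G_j(z)$. Read $x_i$ for every costly $i\in H_j$.
3. If $z$ and $x$ agree on $H_j$, return $j$. Otherwise copy these coordinates into $z$ and go to step 2.

**Proposition 2** *If $x$ has $a$ active sites, Probe stops within $a+1$ rounds. If $a\le2k$, its output $j$ satisfies $G_j(x)\ge\max_lG_l(x)-\epsilon N_0/2$.*

*Proof.* Every round but the last copies a new active coordinate, and $z\le x$ throughout. If $a\le 2k$, the final $z$ differs from $x$ in at most $2k$ coordinates, none of them in $H_j$. By Proposition 1(a), for every $l$,
$$G_j(x)+\epsilon N_0/2\ \ge\ G_j(z)\ \ge\ G_l(z)\ \ge\ G_l(x).\qquad\square$$

To make this response continuous we round with a common random shift, which is the standard interpolation on the Freudenthal triangulation. Let $M=\lceil8/\epsilon\rceil$. For $\theta\in[0,1)$ define $[x]_\theta\in X$ to have coordinates $\lfloor Mx_i+\theta\rfloor/M$. Rounding fixes $0$ and $1$, and moves each coordinate by at most $1/M$. Let $\mu(x)$ be the distribution of Probe$([x]_\theta)$ for uniform $\theta$.

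**Proposition 3** *There is an $x^*\in X$, with at most $k$ active sites, such that every costly site plays an exact best response in $(x^*,\mu(x^*))$.*

*Proof.* We have $\Pr_\theta\big[[x]_\theta\ne[x']_\theta\big]\le M\|x-x'\|_1$, so $\mu$ is continuous. Map $x$ to the set of $x'\in X$ in which every costly site best-responds to $(x,\mu(x))$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. Its active sites have $E_i\ge C_i$, and (1) bounds their number. $\square$

### 3.2 THE ALGORITHM

Let $T=\lceil\kappa(2k+1)/\epsilon\rceil$. The procedure **Respond$(x)$** runs Probe on $[x]_{t/T}$ for $t=0,\dots,T-1$. It reads a coordinate of $x$ only when it is first needed. It returns the empirical distribution $\hat y$ of the $T$ outputs, and the set $Q$ of sites read.

The algorithm simulates Respond on an unknown input. At each read it branches over the answers $0,\frac1{MT},\frac2{MT},\dots,1$, allowing at most $k$ nonzero answers on a branch. At the end of a branch it builds a profile $\hat x$ as follows.

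- Cheap sites invest.
- Sites in $Q$ play the answer given for them.
- Every other site $i$ plays $\hat x_i=1$ if $E_i(\hat x,\hat y)\ge C_i$, and $\hat x_i=0$ otherwise.

The last rule is not circular. Exposures depend only on the coordinates of sites in the support of $\hat y$, and each such site is cheap or lies in $Q$. The algorithm tests whether $(\hat x,\hat y)$ is a well-supported $\epsilon$-MSNE, and returns the first pair that is.

**Theorem 1** *On every single-attack IDD game, the algorithm returns a well-supported $\epsilon$-MSNE after $(\kappa/\epsilon)^{O(k)}(n+m)$ arithmetic operations, where $k=\lceil\kappa/\max\{\epsilon,\min_iC_i/N_i\}\rceil$.*

*Proof.* Each branch is a run of Respond on a profile with at most $k$ active sites. By Proposition 2 it makes at most $J=T(k+1)(1+4k/\epsilon)$ reads and $O(Tk(n+m))$ operations. Since Respond is deterministic, a branch is determined by the positions of its nonzero answers *in the sequence of reads*, together with their values. Hence there are at most $(1+JMT)^k=(\kappa/\epsilon)^{O(k)}$ branches.

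It remains to find a successful branch. Take $x^*$ from Proposition 3 and let $y^*=\mu(x^*)$. Round $x^*$ down to multiples of $1/(MT)$, obtaining $\tilde x$, and consider the branch that answers according to $\tilde x$.

*Sites.* We have $[\tilde x]_{t/T}=[x^*]_{t/T}$ for every $t$. The map $\theta\mapsto[x^*]_\theta$ has at most $k$ jumps, so it is constant on all but $k$ of the intervals $[t/T,(t+1)/T)$. Thus $\|\hat y-y^*\|_1\le2k/T$. On the support of $\hat y$ we also have $|\hat x_j-x_j^*|\le1/T$. Proposition 1(c) gives
$$|E_i(\hat x,\hat y)-E_i(x^*,y^*)|\le\epsilon N_i\quad\text{for all }i.$$
For $i\in Q$, $\hat x_i>0$ implies $x_i^*>0$, and $\hat x_i<1$ implies $x_i^*<1$. So each action that $i$ uses was optimal in $(x^*,y^*)$, and is now within $\epsilon N_i$ of optimal. Costly sites outside $Q$ best-respond exactly, and cheap sites are always within their margin.

*Attacker.* The profile $\hat x$ has at most $k$ active sites in $Q$, and by (1) at most $k$ outside $Q$. Let $j=\mathrm{Probe}([\tilde x]_{t/T})$ be any strategy in the support of $\hat y$. The profiles $\hat x$ and $\tilde x$ agree on every coordinate read, so also $j=\mathrm{Probe}([\hat x]_{t/T})$. Rounding changes each $G_l$ by at most $2N_0/M$. Proposition 2 therefore gives
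$$G_j(\hat x)\ge\max_lG_l(\hat x)-\frac{\epsilon N_0}2-\frac{4N_0}M\ge\max_lG_l(\hat x)-\epsilon N_0.\qquad\square$$

**Corollary 1** *On arbitrary graphs, $2^{O(\epsilon^{-1}\log\epsilon^{-1})}(n+m)$ operations suffice in the loss scale. They also suffice in the range scale if the $p_i$ are bounded below by a positive constant or the outdegrees are bounded. If the ratios $C_i/L_i$ are bounded below by a positive constant, the algorithm is an FPTAS in both scales.*

For the last claim, note that $p_i>C_i/L_i$ by Assumption 2, so both $\kappa$ and $k$ are bounded.

**On the attacker's equilibrium strategy.** A profile with $k$ active sites has at most $k+1$ distinct roundings. So in the computed equilibrium the attacker uses at most $k+1$ pure strategies, and at most $2k$ costly sites invest, however large the network is.

## 4 HARDNESS IN THE ACCURACY

An *End-of-Line* instance consists of Boolean circuits $\mathrm{Suc},\mathrm{Pre}:\{0,1\}^d\to\{0,1\}^d$ with $\mathrm{Pre}(\mathbf0)=\mathbf0\ne\mathrm{Suc}(\mathbf0)$. A solution is an $a$ with $\mathrm{Pre}(\mathrm{Suc}(a))\ne a$, or a $b\ne\mathbf0$ with $\mathrm{Suc}(\mathrm{Pre}(b))\ne b$. The size $s$ counts inputs, outputs and gates of fan-in at most two. This is the defining complete problem of PPAD.

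### 4.1 THRESHOLD CIRCUITS

We pass through a signed variant of the threshold games of Papadimitriou and Peng [2023]. Let $\gamma=1/20$.

**Definition 2** *A* threshold circuit *assigns to each node $g$ a form*
$$\ell_g(v)=\tau_g+\sum_{h\in I_g^+}v_h-\sum_{h\in I_g^-}v_h,\qquad \tau_g\in\gamma\mathbb Z\cap[-2,2].$$
*The input sets $I_g^\pm$ are disjoint and have at most three elements in total. Cycles and loops are allowed, and each node is an input of at most nine nodes. A* solution *assigns values $v_g\in[0,1]$ so that*
$$\ell_g(v)\ge\gamma\Rightarrow v_g\ge1-\gamma,\qquad \ell_g(v)\le-\gamma\Rightarrow v_g\le\gamma. \tag{2}$$

Constant-error hardness for circuits of this kind is due to Rubinstein [2018], whose reduction has size $\widetilde O(s)$ (see Babichenko et al. [2016]). To avoid losing logarithms we give a direct reduction of linear size. It borrows computing and uncomputing from Bennett [1973], a default direction away from the line from Hirsch et al. [1989], and three-valued reasoning from Deligkas et al. [2022].

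**Proposition 4** *An End-of-Line instance of size $s$ reduces in polynomial time to a threshold circuit with $O(s)$ nodes.*

*Proof.* We identify nodes with their values in a solution. A node is *on* if it is at least $1-\gamma$, *off* if it is at most $\gamma$, and *clean* in either case.

*Logic.* The forms $\frac12-v$, $v+v'-\frac12$ and $v+v'-\frac32$ compute NOT, OR and AND on clean inputs. One on input turns an OR on, and one off input turns an AND off, whatever the other input is. The forms $\pm\frac12$ give constants. The form $v-\frac12$ copies a clean signal, and trees of copies keep the fan-out of Boolean signals bounded. Define
$$\mathrm{mux}(e;f,f')=(\neg e\wedge f)\vee(e\wedge f')\vee(f\wedge f').$$
If $e$ and the input it selects are clean, the output equals that input. If $f,f'$ are clean and equal, the output equals them whatever $e$ is.

*Cells.* A *cell* is a node $w$ with form $w+\mathit{up}-\mathit{down}-\frac12$. It has two test nodes: $[w{=}1]$ with form $w-\frac34$, and $[w{=}0]$ with form $\frac14-w$.

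If $\mathit{down}$ is off, then $w\ge0.6$ forces $w\ge0.95$, so $[w{=}1]$ is clean. If moreover $\mathit{up}$ is on, then $w\ge0.95$. Symmetrically, if $\mathit{up}$ is off then $[w{=}0]$ is clean, and if moreover $\mathit{down}$ is on then $w\le0.05$. When both tests are clean, they are not both on. We then say that the cell *holds* $0$, $1$ or $*$, according to which test, if any, is on.

The signals $\mathit{up}$ and $\mathit{down}$ are ORs. A *push toward $t$, enabled by $e$,* adds $e\wedge t$ to the first and $e\wedge\neg t$ to the second. Put $[w{=}t]=(t\wedge[w{=}1])\vee(\neg t\wedge[w{=}0])$. The preceding paragraph gives two rules.

- If the enablers of all its pushes are off, the cell holds a value. We call it *free*.
- If all enablers but one are off, and the remaining push has a clean target $t$, then $[w{=}t]$ is clean. If that enabler is on, the cell holds $t$.

*The circuit.* Take two registers $a,b$ of $d$ cells each, and one more cell $\sigma$. Let $\bar a$ be the string of tests $[a_i{=}1]$, and let $\mathrm{Bool}(a)=\bigwedge_i([a_i{=}0]\vee[a_i{=}1])$. Define $\bar b$ and $\mathrm{Bool}(b)$ likewise. Equality tests on registers are conjunctions over their cells. Let
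$$Z=[b{=}\mathbf0],\qquad (F^+,F^-)=\begin{cases}(\bar a,\ \bar b)&\text{if }[\sigma{=}0],\\(\mathrm{Suc}(\bar a),\ \mathrm{Pre}(\bar b))&\text{otherwise.}\end{cases}$$
Define five predicates:
$$\begin{aligned}
O_0&=Z,\\
O_1&=\mathrm{Bool}(b)\wedge\big((Z\wedge[\sigma{=}0])\vee(\neg Z\wedge\neg[\sigma{=}1])\big), & O_2&=O_1\wedge[a{=}F^-],\\
O_4&=\mathrm{Bool}(a)\wedge\neg[\sigma{=}1], & O_3&=O_4\wedge[b{=}F^+].
\end{aligned}$$
Add a node $r$ with form $\mathrm{OK}-\frac12$, and nodes $S_1,\dots,S_9$, where $S_i$ has form $r-i/10$ and
$$\mathrm{OK}=\mathrm{mux}(S_2;O_0,\mathrm{mux}(S_4;O_1,\mathrm{mux}(S_6;O_2,\mathrm{mux}(S_8;O_3,O_4)))).$$
The pushes are as follows.

| Enabler | $\neg S_1$ | $\neg S_3$ | $\neg S_5$ | $S_7$ | $S_9$ |
|---|---|---|---|---|---|
| Push | $b\to\mathbf0$ | $\sigma\to\neg Z$ | $a\to F^-$ | $b\to F^+$ | $\sigma\to1$ |

The circuit has $O(s)$ nodes.

*Analysis.* In a solution, OK is not clean. If it were on, then $r\ge0.95$, all $S_i$ would be on, $\sigma$ would hold $1$, and $\mathrm{OK}=O_4$ would be off. If it were off, then $r\le0.05$, all $S_i$ would be off, $b$ would hold $\mathbf0$, and $\mathrm{OK}=O_0$ would be on.

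Choose $i\in[9]$ with $i/10$ nearest to $r$. Then $S_j$ is on for $j<i$ and off for $j>i$. For $i\ne6$ the situation is the following.

| $i$ | Free cells | Relevant push | OK equals |
|---|---|---|---|
| 1 | | $b$ toward $\mathbf0$ | $O_0$ |
| 2 | $b$ | $\sigma$ holds $\neg Z$ | $O_0=O_1$ |
| 3 | $b$ | $\sigma$ toward $\neg Z$ | $O_1$ |
| 4 | $b,\sigma$ | $a$ holds $F^-$ | $O_1=O_2$ |
| 5 | $b,\sigma$ | $a$ toward $F^-$ | $O_2$ |
| 7 | $a,\sigma$ | $b$ toward $F^+$ | $O_3$ |
| 8 | $a,\sigma$ | $b$ holds $F^+$ | $O_3=O_4$ |
| 9 | $a$ | $\sigma$ toward $1$ | $O_4$ |

In each row the target depends only on free cells, so it is clean. The predicates in the last column are determined by the free cells and by the test that the pushed cells equal their target. By the two rules they are clean, and so is OK, a contradiction.

Hence $i=6$. All cells are free, and $O_2,O_3$ are clean and different. Since one of them is on, both registers hold Boolean strings, $\sigma$ does not hold $1$, and $O_4$ is on. If $\sigma$ held $0$, both predicates would say $a=b$. So $\sigma$ holds $*$, and
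$$O_3\iff b=\mathrm{Suc}(a),\qquad O_2\iff b\ne\mathbf0\text{ and }a=\mathrm{Pre}(b).$$
If only $O_2$ is on, $b$ is a solution. If only $O_3$ is on, then $a\ne\mathrm{Pre}(b)$ or $b=\mathbf0$. In the latter case $a\ne\mathbf0=\mathrm{Pre}(b)$, because $\mathrm{Suc}(\mathbf0)\ne\mathbf0$. Either way $a$ is a solution. $\square$

### 4.2 SIMULATING FEEDBACK ON AN ACYCLIC NETWORK

An IDS game on an acyclic graph is solved by one pass in topological order. A strategic attacker changes this. A site with poorly protected children is a more attractive target and must itself invest more, so influence also travels *against* the edges. We use this to build arbitrary feedback loops.

**The game.** Fix rationals $\alpha\in[0,1)$, $p\in(0,1)$ and $q>0$. Every site has $\alpha_i=\alpha$ and $p_i=p$. With $\beta=\alpha/(1-\alpha)$ we have $A_j=P_j+\beta\sum_iW_{ji}$. We specify $P_i$ and $W_{ji}$, which determine $L_i=P_i/p$ and $q_{ji}=W_{ji}/((1-\alpha)L_i)$. Investment costs are $C_i=\lambda\bar C_i$, with $\lambda$ chosen later.

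Let $\delta>0$ be a small rational constant, and let $\Gamma=\delta^5$. Constants in the $O(\cdot)$ terms involving $\delta$ depend only on $\alpha$. For each node $g$ of a threshold circuit, create the following sites.

| Site | $P$ | $\bar C$ | Outgoing weights $W$ |
|---|---|---|---|
| wire $g$ | $\delta^{-6}$ | $\Gamma/(2\delta)$ | none |
| ballast $b$ | $\delta^{-6}$ | $\delta^{-5}\omega$ | none |
| amplifier $f$ | $1$ | $\omega$ | $\delta^{-2}$ to wire $g$; $\delta^{-5}$ to $b$ |
| inverter $e_h$, for $h\in I_g^+$ | $1$ | $4\delta\Gamma$ | $\delta$ to wire $h$ |
| tap $t$ | $\Gamma$ | $\Gamma$ | $\omega$ to $f$; $4\delta\Gamma$ to each $e_h$; $2\delta^2\Gamma$ to each wire $h\in I_g^-$ |

Here
$$u^\circ=\frac{A_f}{2A_f+\delta^{-5}},\qquad\omega=\frac{\delta\Gamma}{u^\circ}.$$
Every site other than a tap has $C_i^0=A_i/2$. For the tap,
$$2C_t^0=A_t+\Gamma\big(\delta+2\delta|I_g^+|+\delta^2\tau_g\big).$$

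Since $A_f\ge1$ and $A_f\ge\beta\delta^{-5}$, we have $\omega\le3\delta$ and $\beta\omega\le(2\beta+1)\delta\Gamma$. Hence $A_t$ and $2C_t^0$ both equal $\Gamma(1+O(\delta))$, and Assumption 3 holds for small $\delta$. Every edge has $W_{ji}\le3\delta P_i$, and outdegrees are at most four. So for small $\delta$ we also have $q_{ji}\le q$ and $p+\sum_iq_{ji}\le1$. The graph has bounded degree and no directed path with more than two edges.

**Exact conditions.** Write $\bar y_i=y_i/\lambda$, $\bar R_i=\sum_jW_{ji}u_j\bar y_j$ and $B_i=P_i\bar y_i+\bar R_i-\bar C_i$. When not attacking is optimal, the equilibrium conditions at site $i$ say that four nonnegative *residuals* vanish:
$$G_i^+,\qquad\bar y_iG_i^-,\qquad u_iB_i^+,\qquad(1-u_i)B_i^- . \tag{3}$$
The superscripts denote positive and negative parts. As functions of $(u,\bar y)$, the residuals do not involve $\lambda$. We decode wire $h$ as $v_h=\min\{1,2u_h\}$.

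**Proposition 5** *For sufficiently small $\delta$, if the residuals vanish at all sites within undirected distance four of wire $g$, then $\ell_g(v)\ge\gamma$ implies $v_g=1$, and $\ell_g(v)\le-\gamma$ implies $v_g=0$.*

*Proof.* At each such site, $G_i\le0$ gives $u_i\le C_i^0/D_i<1$, and hence $B_i\ge0$. In particular $v_h=2u_h$ on wires. If $\bar R_i<\bar C_i$, then $\bar y_i>0$, so $G_i=0$, so $u_i>0$, so $B_i=0$. Thus
$$\bar R_i>\bar C_i\ \Rightarrow\ u_i=0,\qquad
\bar R_i<\bar C_i\ \Rightarrow\ u_i=\frac{C_i^0}{D_i},\quad\bar y_i=\frac{\bar C_i-\bar R_i}{P_i}. \tag{4}$$

A tap has no parents, so the second case applies to it and $\bar y_t=1$. Since every $u_i<1$, the second case then applies in turn to the amplifier, the inverters and the ballast. This gives $\bar y_f=\omega(1-u_t)$, $\bar y_{e_h}\le4\delta\Gamma$, $u_b=\frac12$, and
$$u_f=\frac{A_f}{2A_f+\delta^{-5}+\delta^{-2}v_g}=u^\circ\big(1+O(\delta^3)\big),$$
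$$u_{e_h}=\frac{1+\beta\delta}{2(1+\beta\delta)+\delta v_h}=\frac12-\frac{\delta v_h}4+O(\delta^2).$$
Substituting into $D_t$,
$$D_t=A_t+\Gamma\Big(\delta+2\delta|I_g^+|-\delta^2\sum_{h\in I_g^+}v_h+\delta^2\sum_{h\in I_g^-}v_h+O(\delta^3)\Big)=2C_t^0-\Gamma\big(\delta^2\ell_g(v)+O(\delta^3)\big).$$
Hence $1-u_t=\frac12\big(1-\delta^2\ell_g(v)+O(\delta^3)\big)$. The amplifier's contribution to $\bar R_g$ is therefore
$$\delta^{-2}u_f\,\omega(1-u_t)=\frac{\Gamma}{2\delta}\big(1-\delta^2\ell_g(v)+O(\delta^3)\big).$$
The other parents of wire $g$ are at most nine taps or inverters, each contributing at most $4\delta^2\Gamma$. So
$$\bar R_g-\bar C_g=-\frac{\delta\Gamma}2\big(\ell_g(v)+O(\delta)\big).$$
For small $\delta$ the claim follows from (4), since a wire has $C_g^0/D_g=\frac12$. $\square$

**Theorem 2** *Fix rationals $\alpha\in[0,1)$, $p\in(0,1)$ and $q>0$. There are a constant $c>0$ and a polynomial-time reduction from End-of-Line instances of size $s$ to IDD games with $O(s)$ sites, such that every $(c/s)$-MSNE, in either scale, yields a solution. The games satisfy Assumptions 1–3 and have $\alpha_i=\alpha$, $p_i=p$, $q_{ji}\le q$ and $\sum_iC_i/P_i<1$. Their graphs are acyclic, of bounded degree, and have no directed path with more than two edges.*

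*Proof.* Apply the construction to the circuit of Proposition 4, with $\delta$ fixed. The numbers $P_i,W_{ji},\bar C_i,C_i^0$ then come from a finite set that does not depend on the instance. Let $K$ be a constant bounding $N_0$ and all $2L_i$. Let $Y\ge1$ be a constant bounding all $2K/C_i^0$ and all $(\bar C_i+2K^2/C_i^0)/P_i$. Set $\lambda=1/(2nY)$. Then $\sum_iC_i/P_i\le\frac12$, so Assumption 2 holds and all units $N_i$ are at most $K$.

Consider a $\xi\lambda$-MSNE with $\xi\le1$. The regret of site $i$ is $\lambda\big(u_iB_i^++(1-u_i)B_i^-\big)$, so the last two residuals in (3) are at most $\xi K$. Let $V=\max_{j\ge0}G_j\ge0$. The attacker's regret is
$$\sum_{j\ge0}y_j(V-G_j)\le\xi\lambda K, \tag{5}$$
a sum of nonnegative terms. Hence $\bar y_iG_i^-\le\xi K$.

Next we show that $\bar y_i\le Y$. If $u_i\le C_i^0/(2K)$, then $G_i\le-C_i^0/2$, so $\bar y_i\le2K/C_i^0$. Otherwise $P_i\bar y_i-\bar C_i\le B_i\le2K^2/C_i^0$. It follows that $y_0\ge\frac12$, and (5) gives $V\le2\xi\lambda K\le\xi K$. So all four residuals are at most $\xi K$ at every site.

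The residuals in Proposition 5 involve a bounded number of variables $(u_i,\bar y_i)\in[0,1]\times[0,Y]$, with coefficients from a fixed finite set. Up to renaming, only finitely many such local systems occur over all instances. For each of them, the set of points where
$$(\ell_g\ge\gamma\text{ and }v_g\le1-\gamma)\quad\text{or}\quad(\ell_g\le-\gamma\text{ and }v_g\ge\gamma)$$
is compact. On this set the largest residual is continuous, and it is positive by Proposition 5. It is therefore at least some $\eta>0$ that is independent of the instance.

Fix a positive $\xi<\min\{1,\eta/K\}$. Then $v$ satisfies (2) at every node, and Proposition 4 gives a solution. Finally, $\xi\lambda=\Omega(1/s)$. $\square$

**Corollary 2** *In either scale, computing an $\epsilon$-MSNE of a single-attack IDD game, with $\epsilon$ part of the input, is PPAD-complete. Even on the games of Theorem 2:*

- *there is no FPTAS unless PPAD $\subseteq$ FP;*
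- *time $2^{o(1/\epsilon)}\mathrm{poly}(n)$ is impossible unless End-of-Line can be solved in time $2^{o(s)}$;*
- *under ETH for PPAD, time $2^{(1/\epsilon)^{1-\eta}}\mathrm{poly}(n)$ is impossible for every $\eta>0$.*

*Proof.* The lower bounds follow by taking $\epsilon=c/s$. Membership is standard. Finding an almost-fixed point of a polynomial-time computable, polynomially continuous Brouwer map is in PPAD [Etessami and Yannakakis, 2010]. Nash's map is such a map here, because the expected payoffs are explicit polynomials of degree at most three. $\square$

**Relation to network structure.** The hard games lie in the regime $\sum_iC_i/P_i<1$, where Chan et al. give the equilibrium in closed form for $\alpha=1$. In this regime hardness needs all three layers.

To see this, suppose that no directed path has two edges. Give each site $j$ without parents $y_j=C_j/P_j$ and $u_j=C_j^0/D_j$. Start every other site at $u_i=C_i^0/P_i$. While some site has $u_i>0$ and $R_i>C_i$, set $u_i=0$ and update its parents. No $R_i$ ever decreases, and the process stops within $n$ steps. Setting $y_i=(C_i-R_i)^+/P_i$, with the remaining probability on not attacking, makes all residuals (3) vanish. This is an exact MSNE.

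## 5 WHEN SIZE DOES MATTER

One case remains: the range scale with unbounded spread. Here a site may face only tiny success probabilities, and its error is measured against those tiny stakes. We use the following theorem of Rubinstein [2016]. For some constant error, under ETH for PPAD, finding an approximate Nash equilibrium of a $d\times d$ bimatrix game with payoffs in $[0,1]$ takes time $d^{\log^{1-o(1)}d}$.

**Theorem 3** *In the range scale, an $\epsilon$-MSNE of any single-attack IDD game with $n\ge2$ sites can be computed with $(n/\epsilon)^{O(\epsilon^{-4}\log n)}$ arithmetic operations. Under ETH for PPAD, time $n^{\log^{1-o(1)}n}$ is necessary for some constant $\epsilon>0$.*

*Proof of the upper bound.* We sample as in Lipton et al. [2003]. Let $e_i=E_i/N_i$. Against each pure attack $j$, this quantity lies in $[0,1]$, depends only on $x_j$, and is 1-Lipschitz. Let $\psi_i(e)$ be $(e-C_i/N_i)/\epsilon$ truncated to $[0,1]$. Kakutani's theorem gives $(x^*,y^*)$ with $x_i^*=\psi_i(e_i(x^*,y^*))$ for all $i$, and with $y^*$ a best response to $x^*$.

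By Hoeffding's inequality, some sample of $O(\epsilon^{-4}\log n)$ strategies from $y^*$ has an empirical distribution $\hat y$ that preserves every $e_i(x^*,y^*)$ to within $\epsilon^2/8$. Round $x_j^*$ to within $\epsilon^2/8$ on the sampled targets. From these data alone we obtain estimates $\hat e_i$ with error at most $\epsilon^2/4$.

Put $\hat x_i=\psi_i(\hat e_i)$ for all $i$, so that $\|\hat x-x^*\|_\infty\le\epsilon/4$. By Proposition 1(a), every sampled strategy is within $\epsilon N_0$ of optimal against $\hat x$. Also $|e_i(\hat x,\hat y)-\hat e_i|\le\epsilon$. Since $\hat x_i>0$ implies $\hat e_i>C_i/N_i$, and $\hat x_i<1$ implies $\hat e_i<C_i/N_i+\epsilon$, the pair $(\hat x,\hat y)$ is a $2\epsilon$-MSNE. Halve $\epsilon$, enumerate all samples and rounded values, and test each pair. $\square$

*Proof of the lower bound.* We start with the standard symmetrization. Rescale a bimatrix game $(U,U')$ to have payoffs in $[\frac23,1]$, and form the cost matrix
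$$F=\mathbf1\mathbf1^{\top}-\begin{pmatrix}0&U\\U'^{\top}&0\end{pmatrix},$$
of order $d$, say. Suppose that a distribution $\pi$ satisfies
$$\pi^{\top}F\pi\le\min_i(F\pi)_i+\eta \tag{6}$$
with $\eta<3/16$. Neither block has mass above $3/4$, since its strategies would then cost at least $1/4$ more than those of the other block. So conditioning $\pi$ on the two blocks gives an $O(\eta)$-equilibrium of the bimatrix game. It thus suffices to obtain (6) for a small constant $\eta$.

Let $H$ be a large constant, and let $\zeta=1/(16dH^3)$. Create a site $w=(i,h,c)$ for each $i\in[d]$, $h\in[2H]$ and $c\in[H]$, with
$$L_w=1,\quad p_w=3\zeta,\quad\alpha_w=0,\quad C_w=\zeta h/H,\quad C_w^0=\zeta .$$
For $w'=(j,h',c')\ne w$ set $q_{w'w}=\zeta F_{ij}$. Add a sink $o$ with $L_o=8$, $\alpha_o=1$ and $p_o=C_o=C_o^0=\zeta$, and set $q_{wo}=(3-h/H)/8$. This is a valid game with $O(d)$ sites that satisfies Assumptions 1–3. It has $N_w=3\zeta$, $N_0\le3$, $G_o\le1/H$ and
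$$3-h/H\le D_w\le3-h/H+1/H .$$

Take an $H^{-2}$-MSNE. Let $z_i$ be the sum of $u_wy_w$ over the sites $w=(i,h,c)$. Let $\phi=Fz\in[0,1]^d$ and $\phi_*=\min_i\phi_i$. Then
$$\phi_i\le E_w/\zeta\le\phi_i+3y_w .$$

If $h/H\le\phi_i-1/H$, then $E_w-C_w\ge\zeta/H$, and so $u_w\le3/H$. Whether or not this happens, $G_w\le u_w(3-\phi_i)+9/H$. Hence the attacker earns at most $\sum_iz_i(3-\phi_i)+9/H$.

Now choose $w=(i,h,c)$ with $\phi_i=\phi_*$, with $4/H\le h/H-\phi_*\le5/H$, and with $c$ such that $y_w\le1/H$. Then $C_w-E_w\ge\zeta/H$, so $u_w\ge1-3/H$ and $G_w\ge3-\phi_*-15/H$.

The attacker's regret is at most $3/H^2\le 1/H$. Comparing the two bounds gives
$$(3-\phi_*)(1-\|z\|_1)+\sum_iz_i(\phi_i-\phi_*)\le25/H .$$
Both terms are nonnegative, and $3-\phi_*\ge2$. So $\pi=z/\|z\|_1$ satisfies (6) with $\eta=O(1/H)$. $\square$

**What remains open.** For bounded spread, the exponents in Corollaries 1 and 2 differ by a factor $\log(1/\epsilon)$. We do not know which is the right one.

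## References

Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? PCP for PPAD and the inapproximability of Nash. *ITCS*, 2016. arXiv:1504.02411.

C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

H. Chan, M. Ceyko, and L. E. Ortiz. Interdependent defense games: Modeling interdependent security under deliberate attacks. *UAI*, 2012. arXiv:1210.4838.

H. Chan, M. Ceyko, and L. E. Ortiz. Interdependent defense games with applications to Internet security at the level of autonomous systems. *Games*, 8, 2017.

H. Chan and L. E. Ortiz. Computing Nash equilibrium in interdependent defense games. *AAAI*, 2015.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.

K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39, 2010.

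M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.

H. Kunreuther and G. Heal. Interdependent security. *Journal of Risk and Uncertainty*, 26, 2003.

R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

J. Lou, A. M. Smith, and Y. Vorobeychik. Multidefender security games. arXiv:1505.07548, 2015.

M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In *Optimization Techniques*, Springer, 1978.

C. Papadimitriou and B. Peng. Public goods games in directed networks. *Games and Economic Behavior*, 139, 2023.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016. arXiv:1606.04550.

A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 47, 2018.
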